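\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Div}{\operatorname{div}}

\title[Convergence of 2D mean field games]{Resonance and sharp convergence rates for two-dimensional stationary mean field games with vanishing potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the limit $\epsilon\to0$ in the stationary first-order mean field game on the torus with quadratic Hamiltonian, smooth local coupling $g$, smooth nonconstant potential $\epsilon V$ and mean current $j$. Cai, Qi, Tan and Su treated dimension one. We treat dimension two for every current with $|j|^2\neq-g'(1)$. We assume $g'(1)\ne0$ and, in the hyperbolic range $0<-g'(1)<|j|^2$, also $3g'(1)+g''(1)\neq0$. In that range we construct regular solutions, which may contain shocks, for every small $\epsilon$ and with no Diophantine condition. They converge at the exact rate $\epsilon$ for almost every $j$, and at the exact rate $\sqrt\epsilon$ precisely when $V$ has a Fourier mode resonant with $j$. For every $j$ in the range we determine the rate up to an arbitrarily small power of $\epsilon$.
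\end{abstract}

\maketitle

{\bf Keywords:} mean field games, regular solutions, vanishing potential, resonance, front tracking.

{\bf Mathematics Subject Classification:} 35Q89, 91A16, 35L65, 35B10.

\section{Introduction}

Mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, model the equilibria of large populations of competing agents. This paper concerns the stationary first-order system on $\T^d=\R^d/\Z^d$
\[
\left\{
\begin{array}{l}
\frac12|Du+p|^2+\epsilon V(x)=g(m)+\bar H,\\[3pt]
\Div\big(m(Du+p)\big)=0,\\[3pt]
\int_{\T^d}m\,dx=1,\qquad \int_{\T^d}m(Du+p)\,dx=j .
\end{array}
\right.\leqno{(E)_{\epsilon,j}}
\]
The coupling $g:(0,\infty)\to\R$ and the potential $V$ are $C^\infty$, and $V$ is not constant. The current $j\in\R^d$ is given. The unknowns are the functions $u,m$, with $u(0)=0$, and the constants $p\in\R^d$, $\bar H\in\R$. For $d=1$ this is the current formulation of Gomes, Nurbekyan and Prazeres \cite{GNP}. For $\epsilon=0$ there is the solution
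\[
u=0,\qquad m=1,\qquad p=j,\qquad \bar H_0=\tfrac12|j|^2-g(1).
\]

Cai, Qi, Tan and Su \cite{CQTS} proved convergence to this solution for $d=1$ and strictly monotone $g$. For decreasing $g$ they assume that $V$ has a single maximum, together with convexity and growth conditions on $h(m)=j^2/(2m^2)-g(m)$. Their bound for $u$ and $m-1$ is $O(\epsilon)$, except at the critical current $j^2=-g'(1)$, where it is $O(\sqrt\epsilon)$. They leave higher dimensions open. Their method uses the fact that $m(u_x+p)$ is constant, which makes the system algebraic.

For $d\ge2$, smooth solutions are known for increasing couplings in several settings; see Evans \cite{Ev} for $g=\log$, and Gomes, Mitake and Terai \cite{GMT} for $p=0$ and potentials of small oscillation. For decreasing $g$ the system is that of steady potential gas flow. Near the constant solution it is elliptic if $|j|^2<-g'(1)$ and hyperbolic if $|j|^2>-g'(1)$. In the second case one needs a solution of a forced quasilinear wave equation that is periodic in every variable. We know of no earlier existence result for $(E)_{\epsilon,j}$ in that range with general $V$.

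A \emph{weak solution} has $u$ Lipschitz, $m>0$, and $m,1/m$ bounded. It satisfies the first equation almost everywhere, the second in distributions, and the two constraints. Extending the notion of \cite{GNP,CQTS}, we call it \emph{regular} if moreover:
\begin{itemize}
\item[(i)] $u$ is a viscosity solution of the first equation. That is, if $f^*,f_*$ are the upper and lower envelopes of $f=g(m)+\bar H-\epsilon V$ and $\varphi$ is smooth, then $\frac12|D\varphi+p|^2\le f^*$ at local maxima of $u-\varphi$, and $\frac12|D\varphi+p|^2\ge f_*$ at local minima.
\item[(ii)] $Du\in BV$, and $(Du^+-Du^-)\cdot\nu\le0$ at $\mathcal H^{d-1}$-almost every jump point, where the normal $\nu$ points to the side $+$.
\end{itemize}

The elliptic case is a routine application of the implicit function theorem. We include it to complete the picture.

\begin{theorem}\label{th1}
Let $g'(1)\neq0$. Assume that $g'(1)>0$, or that $|j|^2<-g'(1)$, or that $d=1$ and $j^2\ne-g'(1)$. Then for small $\epsilon>0$ the system $(E)_{\epsilon,j}$ has a smooth solution with
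\[
\|u_\epsilon\|_{C^2}+\|m_\epsilon-1\|_{C^1}+|p_\epsilon-j|+|\bar H_\epsilon-\bar H_0|\le C\epsilon .
\]
\end{theorem}

To state the main results, write $V=\sum_k\hat V_ke^{2\pi ik\cdot x}$. For $k\in\Z^d\setminus\{0\}$ put
\begin{equation}\label{theta}
\omega_k=\Big|\frac{(j\cdot k)^2}{|k|^2}+g'(1)\Big|,\qquad
\theta_k(\epsilon)=\min\Big\{\frac{\epsilon|\hat V_k|}{\omega_k},\ \sqrt{\epsilon|\hat V_k|}\Big\}.
\end{equation}
We call $k$ \emph{resonant} if $\omega_k=0$, and then omit the first entry of the minimum.

\begin{theorem}\label{th2}
Let $d=2$ and assume
\begin{equation}\label{hyp}
0<-g'(1)<|j|^2,\qquad 3g'(1)+g''(1)\neq0 .
\end{equation}
Then for every small $\epsilon>0$ the system $(E)_{\epsilon,j}$ has a regular solution with
\begin{gather*}
\|m_\epsilon-1\|_{L^\infty}+\|u_\epsilon\|_{W^{1,\infty}}+|Dm_\epsilon|(\T^2)+|D^2u_\epsilon|(\T^2)\le C\,\Theta(\epsilon),\\
|p_\epsilon-j|+|\bar H_\epsilon-\bar H_0-\epsilon\hat V_0|\le C\,\Theta(\epsilon)^2 .
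\end{gather*}
Here $C$ depends only on $g,j,V$, and, for an absolute integer $N$,
\[
\Theta(\epsilon):=\sum_{k\ne0}|k|^N\theta_k(\epsilon)\le C\sqrt\epsilon .
\]
\end{theorem}

The same quantities give a lower bound. We write $\asymp$ for two-sided bounds with positive constants independent of small $\epsilon$.

\begin{theorem}\label{th3}
Let $\theta(\epsilon)=\sup_{k\neq0}\theta_k(\epsilon)$. For any $d,g,j,V$ there is $c>0$ such that every weak solution of $(E)_{\epsilon,j}$ with $0<\epsilon\le1$ satisfies
\[
\|m-1\|_{L^\infty}\ge c\,\theta(\epsilon).
\]
Under the assumptions of Theorem~\ref{th2}, the deviation $\mathcal D(\epsilon)=\|m_\epsilon-1\|_{L^\infty}+\|u_\epsilon\|_{W^{1,\infty}}$ of its solutions behaves as follows as $\epsilon\to0$.
\begin{itemize}
\item[(a)] For every $\sigma>0$, $\ c\,\theta(\epsilon)\le\mathcal D(\epsilon)\le C_\sigma\epsilon^{-\sigma}\theta(\epsilon)$.
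\item[(b)] If $\hat V_k\neq0$ for some resonant $k$, then $\mathcal D(\epsilon)\asymp\sqrt\epsilon$. Otherwise $\mathcal D(\epsilon)=o(\sqrt\epsilon)$.
\item[(c)] For $j$ outside a null set independent of $V$, $\mathcal D(\epsilon)\asymp\epsilon$.
\item[(d)] If $\hat V_k\ne0$ for all $k\ne0$, then for a dense $G_\delta$ set of $j$ in the range \eqref{hyp}, no bound $\mathcal D(\epsilon)=O(\epsilon^\alpha)$ with $\alpha>\frac12$ holds.
\end{itemize}
\end{theorem}

For the model coupling $g(m)=-m$, these theorems cover every $j\in\R^2$ with $|j|\ne1$. The rate $\sqrt\epsilon$, which for $d=1$ appears at two currents, now appears on a dense family of lines $j\cdot k=\pm|k|$ when all $\hat V_k\neq0$. The lower bound also shows that the rate for $m$ is optimal in Theorem~\ref{th1} and in the critical case of \cite{CQTS}.

\begin{Remark}
The second condition in \eqref{hyp} says that $h''(1)\neq0$ at the critical current. It holds for every concave $g$ with $g'(1)<0$, for $g=-m^\alpha$ with $\alpha>0$, and for $g=-\log m$. We do not claim uniqueness in Theorem~\ref{th2}. We do not prove existence for $|j|^2=-g'(1)$, nor in the hyperbolic range for $d\ge3$.
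\end{Remark}

To prove Theorem~\ref{th2} we use one direction of the torus as time. This gives a periodically forced $2\times2$ system of conservation laws, in which nonlinear decay can balance the forcing. Decay through the spreading of rarefaction waves is due to Glimm and Lax \cite{GL}. It was developed for front tracking in \cite{BrC,BY}, and with sources in \cite{GG}. Our main step is to express it as an inequality over one period for a family of \emph{convex} functionals, so that Schauder's theorem applies. The weight in these functionals is the linear part of Lax's integrating factor \cite{Lax}. The closest existence results we know are those of Tsuge \cite{Ts1,Ts2}, who finds time-periodic flows of an isentropic gas in an interval by compensated compactness. The square-root response at resonance was derived formally for gas in a tube by Chester \cite{Ch}.

Section~\ref{s2} proves Theorem~\ref{th1}, Section~\ref{s3} proves Theorem~\ref{th2}, and Section~\ref{s4} proves Theorem~\ref{th3}. After shifting $\bar H$, we assume throughout that $\hat V_0=0$.

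\section{Elliptic mean field games}\label{s2}

Let $g'(1)\ne0$, and let $g^{-1}$ be the local inverse of $g$ near $1$. For $(b,s)$ near $(j,0)$ define
\[
M(b,s)=g^{-1}\big(g(1)+\tfrac12|b|^2-\tfrac12|j|^2+s\big),\qquad J(b,s)=M(b,s)\,b .
\]
Put $b=Du+p$, $\bar H=\bar H_0+\eta$ and $s=\epsilon V-\eta$. Near the constant solution the first equation reads $m=M(b,s)$, and the others become
\begin{equation}\label{red}
\Div J(b,s)=0,\qquad \int J(b,s)=j,\qquad \int M(b,s)=1 .
\end{equation}
We have
\[
A(b,s):=D_bJ=M\,\mathrm{Id}+\frac{b\otimes b}{g'(M)} .
\]

\begin{proof}[Proof of Theorem~\ref{th1}]
The left sides of \eqref{red} define a smooth map of $\epsilon$ and $(u,p,\eta)$, where $u\in C^{2,1/2}$ and $u(0)=0$. Its first component lies in the space of $C^{0,1/2}$ functions of mean zero. Its derivative in $(u,p,\eta)$ at the constant solution is
\[
(\dot u,\dot p,\dot\eta)\mapsto\big(\Div(A(j,0)D\dot u),\ \dot p+\dot m j,\ \dot m\big),\qquad \dot m=\frac{j\cdot\dot p-\dot\eta}{g'(1)} .
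\]
Each of the three assumptions makes $A(j,0)$ definite, so this derivative is an isomorphism. The implicit function theorem gives a solution that depends smoothly on $\epsilon$. It is smooth in $x$ by elliptic regularity.
\end{proof}

\section{Hyperbolic mean field games}\label{s3}

In this section $d=2$ and \eqref{hyp} holds.

\subsection{Reduction to conservation laws}

The matrix $A(j,0)$ has a negative eigenvalue. So there is a primitive vector $e_0\in\Z^2$ with $e_0\cdot A(j,0)e_0<0$, and then $j\cdot e_0\ne0$. We fix the sign of $e_0$ by
\begin{equation}\label{sign}
(j\cdot e_0)\big(3g'(1)+g''(1)\big)<0 .
\end{equation}
Complete $e_0$ to a basis $e_0,e_1$ of $\Z^2$. Then $t=e_0\cdot x$, $y=e_1\cdot x$ are measure-preserving coordinates on $\T^2$. Write $b-j=\beta_0e_0+\beta_1e_1$ and set
\[
U=\big(\beta_1,\ (J-j)\cdot e_0\big),\qquad G=\big(-\beta_0,\ (J-j)\cdot e_1\big).
\]
Since $\partial_{\beta_0}(J\cdot e_0)=e_0\cdot Ae_0\neq0$, both $b$ and $G$ are smooth functions of $(U,s)$ near $0$, and $G(0,0)=0$. The pair of equations $\operatorname{curl}b=0$, $\Div J=0$ is equivalent to
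\begin{equation}\label{cl}
U_t+G(U,s)_y=0 .
\end{equation}

\begin{lemma}\label{gnl}
Near the origin, $D_UG$ has real eigenvalues $\lambda_1<\lambda_2$, and both fields are genuinely nonlinear. Across a Lax shock of \eqref{cl} between states near the origin, $(b^+-b^-)\cdot\nu\le0$, where the normal $\nu$ points to the side $+$.
\end{lemma}

\begin{proof}
Put $\nu_\lambda=e_1-\lambda e_0$. A variation $\dot b$ is an eigenvector with eigenvalue $\lambda$ exactly when $\dot b\parallel\nu_\lambda$ and $\nu_\lambda\cdot A\dot b=0$. So the eigenvalues are the roots of
\[
P(\lambda)=\nu_\lambda\cdot A\nu_\lambda=M|\nu_\lambda|^2+\frac{(b\cdot\nu_\lambda)^2}{g'(M)} .
\]
This quadratic has negative leading coefficient, and it is positive at $\lambda_*=(b\cdot e_1)/(b\cdot e_0)$. Hence it has roots $\lambda_1<\lambda_*<\lambda_2$, and $P'(\lambda_i)$ has the sign of $\lambda_*-\lambda_i$.

Let $\nu=\nu_{\lambda_i}$. Using $D_bM=b/g'(M)$ and $P(\lambda_i)=0$, we find
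\[
\nu\cdot D_bP=\frac{3(b\cdot\nu)|\nu|^2}{g'}-\frac{(b\cdot\nu)^3g''}{(g')^3}
=\frac{(b\cdot\nu)|\nu|^2(3g'+Mg'')}{(g')^2}.
\]
Also $b\cdot\nu=(b\cdot e_0)(\lambda_*-\lambda_i)$. By \eqref{sign},
\begin{equation}\label{pos}
\nu_{\lambda_i}\cdot D_b\lambda_i=-\frac{\nu\cdot D_bP}{P'(\lambda_i)}>0,\qquad i=1,2,
\end{equation}
which is genuine nonlinearity.

Consider an $i$-shock of speed $\sigma$, with right state $b^+$. The first Rankine--Hugoniot relation gives $b^+-b^-=\tau\nu_\sigma$ for some $\tau$, and $\nu_\sigma=D(y-\sigma t)$ points to the right side. The Lax condition is $\lambda_i(b^+)\le\sigma\le\lambda_i(b^-)$. As $\nu_\sigma$ is close to $\nu_{\lambda_i}$, \eqref{pos} forces $\tau\le0$.
\end{proof}

\subsection{The Cauchy problem}

Let $F_0=G(\cdot,0)$ on a small closed ball $B$ about $0$. For $r>0$, let $\mathcal R_r$ be the set of smooth $R:B\times\T^2\to\R^2$ with
\begin{equation}\label{Rr}
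\|R\|_{C^N}\le r,\qquad \|R(0,\cdot)\|_{C^2}\le r^2 .
\end{equation}
We give it the $C^N$ topology; $N$ is fixed below. For $R\in\mathcal R_r$ we study
\begin{equation}\label{W}
W_t+F(W,t,y)_y=0\quad\text{on }[0,1]\times\T,\qquad F=F_0+R .
\end{equation}

We use the following results. They concern strictly hyperbolic systems with flux independent of $(t,y)$, whose fields are genuinely nonlinear or linearly degenerate, and compactly supported data of small total variation.
\begin{itemize}
\item[(B1)] \cite[Chapter 7]{Br}. For $\delta>0$ and piecewise constant data, front tracking gives a piecewise constant approximate solution with finitely many fronts and interactions. Each interaction involves two fronts. The physical fronts are shocks, contacts, and rarefactions of strength at most $\delta$, all with speed errors at most $\delta$. The non-physical fronts have total strength at most $\delta$. An interaction is resolved in one of two ways. Either the Riemann problem is solved, and new rarefactions are cut into small fronts. Or the incoming physical strengths are kept (added, if of one family), and the remainder becomes a non-physical front. The choice of parameter on the wave curves is immaterial.
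\item[(B2)] \cite[Chapter 8]{Br}, \cite{BC}. As $\delta\to0$ and the data converge in $L^1$, the approximations converge in $L^1$, at each time, to a weak solution. It has finite propagation speed. It is Lipschitz in $L^1$ with respect to time, the data, and the $C^1$ norm of the flux.
\item[(B3)] \cite[Theorem 10.4]{Br}. Outside a countable set, this solution is continuous except on countably many Lipschitz curves. There it has one-sided limits satisfying the Rankine--Hugoniot and Lax conditions.
\end{itemize}
These results use only finitely many derivatives of the flux. We fix $N\ge5$ so that, for $4\times4$ systems, their thresholds and constants are uniform on a small $C^N$ neighborhood of a given flux.

To apply them, we use a version of the familiar device of treating coefficients as unknowns (compare \cite{IT}). Fix an integer $\lambda_3>\sup_B\lambda_2+1$ and put $\lambda_4=\lambda_3+1$. The change of variables
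\[
z=(\xi,\zeta)=(y-\lambda_3t,\ y-\lambda_4t)
\]
is unimodular, so $F$ is a $\Z^2$-periodic function of $z$. Consider
\begin{equation}\label{four}
W_t+F(W,z)_y=0,\qquad \xi_t+\lambda_3\xi_y=0,\qquad \zeta_t+\lambda_4\zeta_y=0,
\end{equation}
where $W(0)$ is periodic and $\xi(0,y)=\zeta(0,y)$ is the fractional part of $y$. For small $r$ this system is strictly hyperbolic. Fields $1,2$ are genuinely nonlinear and fields $3,4$ are linearly degenerate.

Let $\hat\lambda$ exceed the absolute value of all front speeds. Replace the data by $0$ outside $[-L,L]$, where $L=\hat\lambda+1$. In the unknowns $(W,\kappa z)$, with $\kappa$ small and fixed, the data have small variation if $W(0)$ is small in $BV(\T)$. In these unknowns the flux is within $Cr\kappa^{-N}$ in $C^N$ of the flux with $R=0$. So (B1)--(B3) apply for small $r$, uniformly in $R\in\mathcal R_r$.

The trapezoid $|y|\le L-\hat\lambda t$, $0\le t\le1$, is unaffected by the truncation and contains two periods at each time. The algorithm is local. Making its choices periodically, we obtain periodic approximations $(W^\delta,z^\delta)$ that agree in the trapezoid with approximations for the truncated data. In the limit $z=(y-\lambda_3t,y-\lambda_4t)$ modulo $\Z^2$, so $W$ solves \eqref{W}. We call it \emph{the solution} of \eqref{W}. It depends continuously on $W(0)\in L^1$ and on $R$. At a contact, $z$ jumps by an integer vector, so the Rankine--Hugoniot relation forces $W^+=W^-$. Thus the jumps of $W$ are Lax shocks of families $1$ and $2$.

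\subsection{Decay over one period}

Let $w=(w_1,w_2)$ be Riemann coordinates for $F_0$. This means that $\partial/\partial w_i$ is an $i$-th eigenvector of $DF_0$. We normalize them by $w(0)=0$ and $\partial_{w_i}\lambda_i(0)=1$. For $i=1,2$ put $i'=3-i$ and
\[
\vartheta_i=\frac{\partial_{w_{i'}}\lambda_i(0)}{\lambda_{i'}(0)-\lambda_i(0)} .
\]
For $v\in BV(\T;\R^2)$ write $\TV v=\TV v_1+\TV v_2$. For $\ell\ge0$ define
\[
\Psi_i(\ell;v)=\big(\ell\,\partial_yv_i-(1+\vartheta_iv_{i'})\,dy\big)^+(\T),
\]
the mass of the positive part of a signed measure. It is the supremum, over smooth $0\le\phi\le1$, of
\[
-\int_\T\big(\ell\phi'v_i+\phi(1+\vartheta_iv_{i'})\big)\,dy .
\]
Hence $\Psi_i(\ell;\cdot)$ is convex and lower semicontinuous in $L^1$.

\begin{lemma}\label{decay}
There are $a_0,C>0$, depending only on $F_0$, with the following property. Let $0<r\le a\le a_0$ and $R\in\mathcal R_r$. Let $w(t)$ be the solution of \eqref{W} in Riemann coordinates, and assume $\|w(0)\|_\infty+\TV w(0)\le a$. Then
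\begin{equation}\label{bv}
\|w(t)\|_\infty+\TV w(t)\le Ca\qquad(0\le t\le1),
\end{equation}
and for $i=1,2$ and all $\ell\ge0$,
\begin{equation}\label{key}
\Psi_i(\ell+1;w(1))\le\Psi_i(\ell;w(0))+C(\ell+1)(a^3+ra)+C(a^2+r).
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathcal E=a^3+ra$. Approximate the data of \eqref{four} by step functions, uniformly within $\delta\le r^2$ and without increasing the variation. We work with the front tracking approximations and omit the superscript $\delta$ until Step 5. In Steps 1 and 2 we assume $|w|\le C_0a$, and then recover this bound.

\textbf{Step 1. Wave curves.} For $i=1,2$, take as the strength $\alpha$ of an $i$-wave the jump of $w_i$. Rarefactions then have $\alpha>0$. Across the wave $z$ is constant, and $w_{i'}$ jumps by some $\Gamma_i(\alpha,w,z)$, where $(w,z)$ is the left state.

If $R=0$, then $\Gamma_i$ is independent of $z$, vanishes for $\alpha\ge0$, and is $\alpha^3$ times a smooth function for $\alpha\le0$. Adding $R$ changes each of the two branches by $O(r)$ in $C^2$. The branches still vanish, and have second order contact, at $\alpha=0$. Therefore
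\begin{equation}\label{G12}
|\Gamma_i|+|\partial_w\Gamma_i|\le C(a^2+r)|\alpha|,\quad
|\partial_z\Gamma_i|\le Cr|\alpha|,\quad
|\partial_\alpha^2\Gamma_i|\le Ca .
\end{equation}

For $i=3,4$, take as the strength $\Delta$ the jump of $\xi$ or $\zeta$, and let $\Gamma_i(\Delta,w,z)$ be the jump of $w$. The third wave curve solves
\[
\frac{dW}{d\xi}=-(D_WF-\lambda_3)^{-1}\partial_\xi R,
\]
and the fourth is analogous. By \eqref{Rr}, the right side and its $z$-derivatives are $O(r|W|+r^2)$, and its $W$-derivative is $O(r)$. So for $i=3,4$,
\begin{equation}\label{G34}
|\Gamma_i|+|\partial_z\Gamma_i|\le Cra|\Delta|,\qquad |\partial_w\Gamma_i|\le Cr|\Delta| .
\end{equation}

\textbf{Step 2. Interactions.} Let two physical fronts meet. Compare the true right state with the one obtained by applying the same two strengths in the opposite order, or their sum if the families coincide. The $z$-components agree. By \eqref{G12}, \eqref{G34} and the mean value theorem, the $w$-components differ by at most
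\begin{equation}\label{int}
Ca|\alpha\alpha'|,\qquad Cr|\alpha\Delta|,\qquad Cra|\Delta\Delta'|,
\end{equation}
according as none, one or both of the fronts are contacts. For two fronts of one family $i\le2$ we have also used
\[
|\Gamma_i(\alpha+\alpha')-\Gamma_i(\alpha)-\Gamma_i(\alpha')|\le|\alpha\alpha'|\sup|\partial^2_\alpha\Gamma_i| .
\]
The strengths in a Riemann problem are Lipschitz functions of the right state. So \eqref{int} also bounds the change in the total signed strength of families $1$ and $2$. The strengths of families $3$ and $4$ are conserved. Interactions resolved in the second way in (B1) change none of these totals.

Give a front the weight $|\alpha|$ or $a|\Delta|$, and give non-physical fronts weight $0$. Let $\mathcal V$ be the total weight for the truncated data. Let $Q$ be Glimm's potential, the sum of the products of weights over approaching pairs. Initially $\mathcal V\le Ca$ and $Q\le Ca^2$. If $\Pi$ is the product of the incoming weights, each bound in \eqref{int} is at most $C(a+r/a)\Pi\le C\Pi$. Hence $\mathcal V$ increases by at most $C\Pi$, and $Q$ decreases by at least $\Pi-C\Pi\mathcal V$. For small $a$, induction over the interactions gives
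\[
\sum\Pi\le2Q(0)\le Ca^2,\qquad \mathcal V(t)\le\mathcal V(0)+Ca^2 .
\]
For small $a$, the constant in $\mathcal V(t)\le Ca$ is thus independent of $C_0$. The variation of $w$ is at most $2\mathcal V+C\delta$, and the truncated solution vanishes far to the left. So a large fixed $C_0$ closes the induction. Letting $\delta\to0$ gives \eqref{bv}.

Now fix $i\in\{1,2\}$. Let $\mu(t)$ be the measure on $\T$ with mass $\alpha$ at each $i$-front. Write $\|\cdot\|$ for the total variation norm. Since $(a+r/a)a^2=\mathcal E$, we have proved the first of the estimates
\begin{equation}\label{mu}
\sum_\tau\|\mu(\tau+)-\mu(\tau-)\|\le C\mathcal E,\qquad
\|\mu(t)-\partial_yw_i(t)\|\le C\mathcal E .
\end{equation}
Here $\tau$ runs over the interaction times and $\mu(\tau\pm)$ are weak limits. The second estimate follows by summing \eqref{G12} and \eqref{G34} over the other fronts, and using $\delta\le\mathcal E$.

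\textbf{Step 3. A weighted length.} The differential $l$ of $W\mapsto w_{i'}$ at $0$ is a left eigenvector of $DF_0(0)$ for $\lambda_{i'}(0)$. Let $\lambda_i(W,z)$ be the eigenvalue of $D_WF$, and put
\[
\rho=1+\vartheta_i\,l\cdot W>0,\qquad q=\vartheta_i\,l\cdot F(W,z),\qquad \Lambda=\rho\,\lambda_i(W,z)-q .
\]
If $R=0$, the linear part of $\Lambda$ at $w=0$ is
\[
w_i+\big(\partial_{w_{i'}}\lambda_i(0)+\vartheta_i(\lambda_i(0)-\lambda_{i'}(0))\big)w_{i'}=w_i .
\]
In general, then, $\Lambda-w_i$ has $w$-derivative $O(a)$ and $z$-derivative $O(r)$. With \eqref{mu} this gives
\begin{equation}\label{Lam}
\|\mu(t)-\partial_y\Lambda(t)\|\le C(a^2+r).
\end{equation}

Between interaction times, let $I(t)$ be a union of at most $n$ disjoint closed arcs whose endpoints follow $i$-rarefaction fronts. Single points are allowed as arcs. By (B1), the Rankine--Hugoniot errors for $\rho_t+q_y=0$ sum to $O(\delta)$. Each endpoint has speed $\lambda_i+O(\delta)$ and carries a jump of size $O(\delta)$. Hence
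\[
\frac{d}{dt}\int_{I(t)}\rho\,dy=\partial_y\Lambda\,(I(t))+O(n\delta).
\]
Since $\mu(t)(I(t))$ is constant, \eqref{Lam} yields
\begin{equation}\label{der}
\frac{d}{dt}\Big[(\ell+t)\,\mu(t)(I(t))-\int_{I(t)}\rho\,dy\Big]\le C(a^2+r)+Cn\delta .
\end{equation}

\textbf{Step 4. Maximizing over arcs.} Fix $n$, and let
\[
\Phi(t)=\sup_I\Big[(\ell+t)\,\mu(t)(I)-\int_I\rho\,dy\Big],
\]
where $I$ runs over unions of at most $n$ arcs, including the empty set. Since $\rho>0$, nothing is lost by shrinking each arc to the hull of the positive atoms it contains. So between interaction times $\Phi$ is the maximum of finitely many functions that satisfy \eqref{der}.

At an interaction time $\tau$, let $\Phi^\pm$ be the suprema formed with $\mu(\tau\pm)$. We claim that
\begin{gather*}
\Phi^-\le\Phi(\tau-),\qquad \Phi(\tau+)\le\Phi^+,\\
\Phi^+\le\Phi^-+(\ell+1)\|\mu(\tau+)-\mu(\tau-)\| .
\end{gather*}
The last inequality is clear. For the first, slightly enlarge the optimal closed arcs for $\Phi^-$ and use them just before $\tau$. For the second, follow optimal arcs $I(t)$ as $t\downarrow\tau$ to a closed limit $I$. The $i$-fronts leaving any one point are either a single shock or a fan of rarefactions. So a negative atom of $\mu(\tau+)$ in $I$ is not a limit of endpoints, and it is also counted in $I(t)$. A positive atom in $I$ is counted in full. Thus $\mu(\tau+)(I)\ge\lim\mu(t)(I(t))$, which proves the claim.

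The same one-sided arguments apply at $t=0$ and $t=1$, where we define $\Phi$ by $\mu(0+)$ and $\mu(1-)$. By \eqref{mu} and \eqref{der},
\begin{equation}\label{Phi}
\Phi(1)\le\Phi(0)+C(\ell+1)\mathcal E+C(a^2+r)+Cn\delta .
\end{equation}

\textbf{Step 5. The limit.} We have $\rho=1+\vartheta_iw^\delta_{i'}+O(a^2)$. Since the data were approximated uniformly, \eqref{mu} gives
\[
\Phi(0)\le\Psi_i(\ell;w(0))+C\ell\mathcal E+Ca^2+C(\ell+1)n\delta .
\]
Along a sequence $\delta\to0$, $w^\delta(1)\to w(1)$ on a set of full measure on which all these functions are continuous. Let $I$ be a union of $n$ arcs with endpoints in that set. By \eqref{mu} again,
\[
(\ell+1)\,\partial_yw_i(1)(I)-\int_I\big(1+\vartheta_iw_{i'}(1)\big)dy
\le\liminf_{\delta\to0}\Phi(1)+C(\ell+1)\mathcal E+Ca^2 .
\]
Insert \eqref{Phi} and the bound for $\Phi(0)$. The resulting right side does not depend on $n$. By regularity of measures, the supremum of the left side over $n$ and $I$ is $\Psi_i(\ell+1;w(1))$. This proves \eqref{key}.
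\end{proof}

\subsection{An invariant convex set}

The mean of $W$ is conserved, but fixing it is not a convex condition on $w$. We therefore describe the data by the oscillating part of $w$.

Let $v$ have mean zero and small sup norm. By the inverse function theorem there is a unique small $\gamma(v)\in\R^2$ with
\[
\int_\T w^{-1}\big(v(y)+\gamma(v)\big)\,dy=0 .
\]
It satisfies $|\gamma(v)|\le C\|v\|_\infty^2$ and is continuous for the $L^1$ norm. Let $W^{v,R}$ be the solution of \eqref{W} with $w(0)=v+\gamma(v)$, and put
\[
\mathcal P(v,R)=w(1)-\int_\T w(1)\,dy .
\]
The function $W^{v,R}(t)$ has mean zero for every $t$. By uniqueness of $\gamma$, we get $w(1)=v'+\gamma(v')$ with $v'=\mathcal P(v,R)$. In particular,
\begin{equation}\label{per}
\mathcal P(v,R)=v\quad\Longrightarrow\quad W^{v,R}(1)=W^{v,R}(0).
\end{equation}

\begin{prop}\label{inv}
There is $K$, depending only on $F_0$, with the following property. For every small $r$ there is a nonempty compact convex set $\mathcal K_r\subset L^1(\T;\R^2)$, consisting of functions of mean zero with $\TV v\le Kr$, such that $\mathcal P$ maps $\mathcal K_r\times\mathcal R_r$ continuously into $\mathcal K_r$.
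\end{prop}

\begin{proof}
Let $K\ge1$, and let $r$ be small in terms of $K$, with $K^2r\le1$. Suppose that $v$ has mean zero and $\TV v\le Kr$, and put $v'=\mathcal P(v,R)$. Lemma~\ref{decay} applies with $a=3Kr$. Then $a^3+ra\le30Kr^2$ and $a^2+r\le10r$. The constants $\gamma(v)$ and $\gamma(v')$ change $\Psi_i$ by $O(a^2)$. Hence
\begin{equation}\label{step}
\Psi_i(\ell+1;v')\le\Psi_i(\ell;v)+C_1\big((\ell+1)Kr^2+r\big),
\end{equation}
with $C_1$ independent of $K$.

Let $\mathcal K_r$ consist of all $v$ of mean zero such that $\TV v\le Kr$ and
\begin{equation}\label{Kr}
\Psi_i(\ell;v)\le C_1(\ell^2Kr^2+\ell r)\qquad(i=1,2;\ \ \ell=0,1,2,\dots).
\end{equation}
This set contains $0$ and is convex and closed. It is compact by Helly's theorem.

Let $v\in\mathcal K_r$. Since $v'$ is small, $1+\vartheta_iv'_{i'}>0$, so $\Psi_i(0;v')=0$. By \eqref{step} and $\ell^2+\ell+1\le(\ell+1)^2$, the function $v'$ satisfies \eqref{Kr}. The weight $1+\vartheta_iv'_{i'}$ has integral $1$, so for $\ell\geq 1$ periodicity gives
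\[
\TV v_i'=2(\partial_yv_i')^+(\T)\le\frac2\ell\big(1+\Psi_i(\ell;v')\big)\le2\Big(\frac1\ell+C_1\ell Kr^2+C_1r\Big).
\]
Choose an integer $\ell$ between $1/(\sqrt K\,r)$ and $2/(\sqrt K\,r)$. Then
\[
\TV v'\le4\big((1+2C_1)\sqrt K+C_1\big)r\le Kr
\]
if $K$ is fixed large enough. Thus $v'\in\mathcal K_r$. Continuity follows from (B2).
\end{proof}

\subsection{Existence of regular solutions}

We first show that the viscosity property needs no further construction.

\begin{lemma}\label{visc}
Every weak solution satisfies condition {\rm(i)}.
\end{lemma}

\begin{proof}
Let $b=Du+p$, so that $\frac12|b|^2=f$ almost everywhere. On small balls about $x_0$, the function $u+p\cdot x$ has Lipschitz constant at most $\sqrt{2f^*(x_0)}+o(1)$. This gives the inequality at a local maximum.

Now let $u-\varphi$ have a local minimum at $x_0$. We may assume that it is strict and has value $0$. Suppose that $\frac12|D\varphi(x_0)+p|^2<f_*(x_0)$. Then $|D\varphi+p|<|b|$ almost everywhere in a small ball about $x_0$. For small $\tau>0$, the function $(\tau-u+\varphi)^+$ has compact support in this ball. Testing the transport equation with it gives, within the ball,
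\[
\int_{\{u-\varphi<\tau\}}m\,b\cdot\big(b-(D\varphi+p)\big)\,dx=0 .
\]
The integrand is positive almost everywhere on a nonempty open set, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Since $V$ is smooth, $\sum|k|^N|\hat V_k|^{1/2}<\infty$. Hence $0<\Theta\le C\sqrt\epsilon$, where $\Theta=\Theta(\epsilon)$.

\textbf{Step 1. Removing the modes far from resonance.} Let
\[
S=\{k\neq0:\ \omega_k^2>\epsilon|\hat V_k|\}.
\]
Write $V=V'+V''$, where $V'$ contains the modes in $S$. For $k\in S$ we have $\epsilon|\hat V_k|=\omega_k\theta_k$. For the other $k\ne0$ we have $\epsilon|\hat V_k|=\theta_k^2$. Define smooth real functions $m',b'$ with modes in $S$ by
\[
\hat m'_k=\frac{\epsilon\hat V_k}{(j\cdot k)^2/|k|^2+g'(1)},\qquad
\hat b'_k=-\hat m'_k\,\frac{(j\cdot k)\,k}{|k|^2}.
\]
They solve the linearized system
\[
\operatorname{curl}b'=0,\qquad \Div(b'+m'j)=0,\qquad g'(1)m'=j\cdot b'+\epsilon V' .
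\]
Let $U'$ be the image of $(b',\epsilon V')$ under the derivative of $(b,s)\mapsto U$ at $(j,0)$. Then $U'$ has mean zero on $\T^2$, and
\begin{gather}
U'_t+\big(DG(0)(U',\epsilon V')\big)_y=0,\label{lin}\\
\|U'\|_{C^N}+\|\epsilon V'\|_{C^N}\le C\Theta,\qquad \|\epsilon V''\|_{C^N}\le C\Theta^2.\label{size}
\end{gather}

For a parameter $\chi\in\R^2$ with $|\chi|\le\Theta$, we seek a solution of \eqref{cl} in the form
\[
(U,s)=(W,0)+Z,\qquad Z=\big(U'+(\chi_1,0),\ \epsilon V-\chi_2\big).
\]
By \eqref{lin}, equation \eqref{cl} becomes \eqref{W} with
\[
R_\chi=G\big((W,0)+Z\big)-G(W,0)-DG(0)Z+\epsilon V''\,\partial_sG(0).
\]
By \eqref{size} and Taylor's formula, $\|R_\chi\|_{C^N}\le C\Theta$ and $\|R_\chi(0,\cdot)\|_{C^2}\le C\Theta^2$. So $R_\chi\in\mathcal R_r$ with $r=C\Theta$, and $R_\chi$ is continuous in $\chi$.

\textbf{Step 2. Periodicity and the constraints.} For $v\in\mathcal K_r$ take $W=W^{v,R_\chi}$. By \eqref{bv},
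\begin{equation}\label{Wb}
\|W(t)\|_\infty+\TV W(t)\le C\Theta\qquad(0\le t\le1).
\end{equation}
The second component of $U$ has mean zero, which says that $\int(J-j)\cdot e_0=0$. The remaining constraints in \eqref{red} are $\Xi=0$, where
\[
\Xi(v,\chi)=\int_0^1\!\!\int_\T\big((J-j)\cdot e_1,\ M-1\big)\,dy\,dt .
\]
Expand the integrand in $(U,s)$. Since $W$, $U'$ and $V$ have mean zero,
\[
\Xi(v,\chi)=T\chi+O(\Theta^2)
\]
for a fixed $2\times2$ matrix $T$.

This matrix is invertible. Indeed, suppose that $T\chi=0$. The variation $\dot U=(\chi_1,0)$, $\dot s=-\chi_2$ of the constant state then has $\dot J=0$ and $\dot M=0$. So $\dot b=\dot J-\dot Mj=0$ and $\dot s=g'(1)\dot M-j\cdot\dot b=0$, whence $\chi=0$.

By Proposition~\ref{inv}, for small $\epsilon$ the continuous map
\[
(v,\chi)\mapsto\big(\mathcal P(v,R_\chi),\ \chi-T^{-1}\Xi(v,\chi)\big)
\]
sends the compact convex set $\mathcal K_r\times\{|\chi|\le\Theta\}$ into itself. Schauder's theorem gives a fixed point. There $\Xi=0$ and $|\chi|\le C\Theta^2$. By \eqref{per}, $W$ extends to a weak solution that is $1$-periodic in $t$ and continuous in $t$ with values in $L^1$.

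\textbf{Step 3. Conclusion.} The field $b=b(U,s)$ is bounded and curl free on $\T^2$. So $b=Du_\epsilon+p_\epsilon$ with $u_\epsilon$ Lipschitz and $u_\epsilon(0)=0$. Put $m_\epsilon=M(b,s)$ and $\bar H_\epsilon=\bar H_0+\chi_2$. By \eqref{red} this is a weak solution of $(E)_{\epsilon,j}$, and $|\bar H_\epsilon-\bar H_0|\le C\Theta^2$.

By \eqref{Wb} and \eqref{W}, both $W_y$ and $W_t$ are measures of mass $O(\Theta)$ on $\T^2$. Together with \eqref{size}, this gives the $L^\infty$ and $BV$ bounds. The constraints give
\[
p_\epsilon-j=-\int(m_\epsilon-1)(b-j)\,dx=O(\Theta^2).
\]
Condition (i) holds by Lemma~\ref{visc}. By (B3) and continuity in $t$, $\mathcal H^1$-almost every jump of $W$ is a Lax shock. Since $Z$ is continuous, it corresponds to a Lax shock of \eqref{cl}. Lemma~\ref{gnl} now gives condition (ii).
\end{proof}

\section{The exact rate of convergence}\label{s4}

The lower bound holds in every dimension and needs no sign condition on $g'$.

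\begin{lemma}\label{low}
There is $c=c(g,j)>0$ such that every weak solution of $(E)_{\epsilon,j}$ with $\frac12\le m\le2$ satisfies $\|m-1\|_{L^2}\ge c\,\theta(\epsilon)$.
\end{lemma}

\begin{proof}
Put $n=m-1$ and $\beta=Du+p-j$. The constraints give $\int m\beta=0$. Testing the transport equation with $u$ gives $\int m(\beta+j)\cdot Du=0$. Hence
\[
\int m|\beta|^2=\int m\,\beta\cdot Du=-\int n\,j\cdot Du\le|j|\,\|n\|_{L^2}\|\beta\|_{L^2},
\]
where we used $Du=\beta-\int\beta$. So $\|\beta\|_{L^2}\le2|j|\,\|n\|_{L^2}$.

Take the $k$-th Fourier coefficient, $k\ne0$, of the two equations. Taylor's formula gives, uniformly in $k$,
\begin{align*}
j\cdot\hat\beta_k+\epsilon\hat V_k&=g'(1)\hat n_k+O(\|n\|_{L^2}^2),\\
k\cdot\hat\beta_k+(j\cdot k)\hat n_k&=O(|k|\,\|n\|_{L^2}^2).
\end{align*}
The vector $\hat\beta_k$ is parallel to $k$. Eliminating it, we obtain
\[
\epsilon|\hat V_k|\le\omega_k\|n\|_{L^2}+C\|n\|_{L^2}^2 .
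\]
One of the two terms on the right is at least half the left side. Thus $\|n\|_{L^2}\ge c\,\theta_k(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
If $\|m-1\|_{L^\infty}\le\frac12$, the lower bound follows from Lemma~\ref{low}. Otherwise it holds because $\theta(\epsilon)\le\|V\|_{L^\infty}^{1/2}$. Since $V$ is not constant, we also have $\theta(\epsilon)\ge c\epsilon$. With Theorem~\ref{th2},
\begin{equation}\label{sand}
c'\epsilon\le c\,\theta(\epsilon)\le\mathcal D(\epsilon)\le C\Theta(\epsilon)\le C'\sqrt\epsilon .
\end{equation}

(a). We may assume $\sigma<1$. Then $\theta_k\le\theta^{1-\sigma}|\hat V_k|^{\sigma/2}$. Summing over $k$ gives $\Theta\le C_\sigma\theta^{1-\sigma}\le C'_\sigma\epsilon^{-\sigma}\theta$.

(b). If $k$ is resonant and $\hat V_k\ne0$, then $\theta\ge\sqrt{\epsilon|\hat V_k|}$, and \eqref{sand} applies. If there is no such $k$, then $\theta_k/\sqrt\epsilon\to0$ for each $k$. As $\theta_k/\sqrt\epsilon\le|\hat V_k|^{1/2}$, dominated convergence gives $\Theta=o(\sqrt\epsilon)$.

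(c). Since $g'(1)<0$, the set of $j$ with $\omega_k<|k|^{-3}$ lies in two strips of width $O(|k|^{-3})$. These widths are summable over $\Z^2\setminus\{0\}$. The currents with a resonant $k$ form countably many lines. By the Borel--Cantelli lemma, applied in each ball, almost every $j$ satisfies $\omega_k\ge c(j)|k|^{-3}$ for all $k\ne0$. For such $j$,
\[
\Theta\le C\epsilon\sum_{k\neq0}|k|^{N+3}|\hat V_k|\le C'\epsilon .
\]

(d). Let $O_n$ be the set of $j$ in the range \eqref{hyp} such that $\theta_k(\epsilon)>\epsilon^{1/2+1/n}$ for some $k$ and some $\epsilon<1/n$. It is open, because $\theta_k$ is continuous in $j$. It contains every $j$ in the range that has a resonant $k$. Such $j$ are dense: given $j$, choose a unit vector $e$ with $(j\cdot e)^2=-g'(1)$, approximate $e$ by some $k/|k|$, and rescale $j$ slightly. By Baire's theorem $\bigcap_nO_n$ is a dense $G_\delta$ set. On it, $\limsup_{\epsilon\to0}\epsilon^{-\alpha}\theta(\epsilon)=\infty$ for every $\alpha>\frac12$, and \eqref{sand} completes the proof.
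\end{proof}

\end{document}
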